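# SURROGATE OUTCOME REGRESSION UNDER PRENTICE'S CRITERION WITH A VANISHING VALIDATION FRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A surrogate $S$ and covariates $Z$ are recorded for $N$ subjects, and a bounded outcome $Y$ for a random subset of $n$. In a conditional mean model with conditional variances bounded away from zero, the information for the regression parameter has order $n$, however large $N$ is. We ask what is gained by adding Prentice's criterion $E(Y|S,Z)=E(Y|S)$. The variance bound for a coefficient can then have order $1/n$, $1/N$, or $n^{-\gamma}N^{-(1-\gamma)}$ for any $0<\gamma<1$. We also determine when the bound can be attained. The setting is a linear model with an intercept, a scalar surrogate and $k$ covariates, with densities bounded above and below. The density of $S$ given $Z$ has Hölder order $\alpha$, and $E(Y|S)$ has Hölder order above $1/2$. Under further regularity conditions, uniform attainment is possible if and only if $N=o(n^{1+2\alpha/k})$. In a stated polynomial range beyond this threshold, the minimax ratio of squared error to the bound has order $\min\{(N/n^{1+2\alpha/k})^{k/(4\alpha+k)},\,n\}$ in probability.

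*Key words and phrases:* Efficient score, ill-posed inverse problem, minimax lower bound, Prentice criterion, surrogate outcome, two-phase design, weak instruments.

## 1. Introduction

Yu and Nan (2006) (hereafter YN) used the theory of Robins, Rotnitzky and Zhao (1994) to find the efficient score for the model $E(Y|Z)=g(Z;\theta)$ when $Y$ is sometimes missing and a surrogate $S$ is always observed. They mention the criterion of Prentice (1989), in the form $E(Y|S,Z)=E(Y|S)$, as a reason why a nuisance regression might be available from an earlier study. Their bound does not use it. But when the criterion and the regression model both hold, $g(\cdot;\theta)$ is the conditional mean of some function of $S$. This ties $\theta$ to the law of $(S,Z)$, which is observed for everyone. How many outcomes is this restriction worth, and can an estimator realize the gain?

Kallus and Mao (2025) study treatment effects with surrogates and a vanishing validation fraction, without Prentice's criterion, and their rates are set by the number $n$ of outcomes. Athey, Chetty, Imbens and Kang (2019) and Chen and Ritzwoller (2023) impose the criterion but no regression model, and their variance bounds generally keep a term of order $1/n$. Chen, Yan and Zhang (2026) treat Gaussian linear models with surrogates. Chakrabortty, Neykov, Carroll and Cai (2017) recover the direction of a single index from a surrogate alone, under a different link between $S$ and $Y$. For a fixed validation fraction, our model is a sequential moment restriction model in the sense of Ai and Chen (2012), and Theorem 3.1 below is an explicit instance of their bound.

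Our subject is the regime $n/N\to0$. The bound then comes from a Tikhonov problem with regularization parameter $n/N$, and it can decrease at any polynomial rate between $1/n$ and $1/N$. Range and source conditions of this kind are familiar in instrumental variable regression (Carrasco, Florens and Renault (2007), Severini and Tripathi (2012)). There the failure of a range condition slows estimation, whereas here it speeds it up. For linear models under Hölder conditions, we find the exact growth of $N$ at which the bound stops being uniformly attainable, and the order of the loss in a polynomial range beyond it. To our knowledge, the intermediate rates, the threshold and the order of the loss are new.

Section 2 describes the model. Section 3 gives the efficient score, the possible rates and the two theorems on attainability. Section 4 constructs the estimator and proves those two theorems. The regularity conditions (C1)–(C5) are listed in the Appendix.

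## 2. Surrogate Outcome Models

### 2.1. The general model

We observe independent copies of $(S,RY,Z,R)$, where $R$ indicates that $Y$ is validated. The probability $P(R=1|S,Y,Z)=\pi(S,Z)$ is bounded away from zero. The model is

$$E(Y|Z)=g(Z;\theta),\qquad E(Y|S,Z)=m(S), \tag{2.1}$$

with $g$ known, $\theta\in\mathbb R^d$, and $m$ unknown. Write $\dot g=\partial g/\partial\theta$ and

$$V(S,Z)=\mathrm{Var}(Y|S,Z),\qquad \omega(Z)=\mathrm{Var}\{m(S)|Z\}.$$

Let $\mathbf Tf=E\{f(S)|Z\}$, with adjoint $\mathbf T^*h=E\{h(Z)|S\}$. Then (2.1) implies $\mathbf Tm=g(\cdot;\theta)$.

We write $\|\cdot\|$ for $L_2$ norms and matrix operator norms, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the order of quadratic forms. The positive constants $c$ and $C$ may change from line to line.

Suppose that $\pi=n/N$ and that the second restriction in (2.1) is true but not used. By Theorem 4.1 of YN, the information in $N$ records is

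$$E\left\{\frac{\dot g\dot g^\top}{\omega/N+E(V|Z)/n}\right\}.$$

When $V$ is bounded away from zero, this is $O(n)$ for every $N$.

### 2.2. An example: a binary surrogate

If $S$ is binary, then (2.1) gives

$$g(Z;\theta)=m(0)+\{m(1)-m(0)\}P(S=1|Z).$$

Suppose $g$ is linear in $Z$ and nonconstant. Then $P(S=1|Z)$ is linear too, with the same ratios of slopes. These ratios can be estimated at rate $N^{-1/2}$ with no outcomes at all. Validation is needed only for a location and a scale. For a continuous surrogate the range of $\mathbf T$ need not be closed, and intermediate cases appear.

## 3. Main Results

### 3.1. The efficient score function

We use the score projection method of Bickel, Klaassen, Ritov and Wellner (1993), with submodels whose density ratios are differentiable in supremum norm. Put $\tau(S)=1/E(\pi/V|S)$.

**Theorem 3.1.** *Under (C1), the equation $\omega h+\mathbf T(\tau\mathbf T^*h)=\dot g$ has a unique square integrable solution $h(Z)$. The efficient score for $\theta$ in model (2.1) is*

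$$l_\theta^*=h(Z)\{m(S)-g(Z;\theta)\}+R\,\frac{\tau(S)\,\mathbf T^*h(S)}{V(S,Z)}\{Y-m(S)\}. \tag{3.1}$$

*For $a\in\mathbb R^d$,*

$$E(a^\top l_\theta^*)^2=\min_{f}\left[E\frac{(a^\top\dot g-\mathbf Tf)^2}{\omega}+E\frac{\pi f(S)^2}{V}\right], \tag{3.2}$$

*where $f$ ranges over the square integrable functions of $S$.*

**Proof.** The operator $\omega+\mathbf T\tau\mathbf T^*$ is bounded, self-adjoint and bounded below, so it is invertible.

Consider a submodel along which $\theta$ has derivative $a$ and $m$ has derivative $f$. Its score is $\dot l=\dot l_1(S,Z)+R\,\dot l_2(Y,S,Z)$, with $E(\dot l_2|S,Z)=0$. Differentiating (2.1) gives

$$E\{(Y-m)\dot l_2|S,Z\}=f(S),\qquad E\{(m-g)\dot l_1|Z\}=a^\top\dot g-\mathbf Tf .$$

Hence

$$E(l^*_\theta\dot l)=E\{h(a^\top\dot g-\mathbf Tf)\}+E(f\,\mathbf T^*h)=E(h\dot g^\top)a .$$

Taking $a=0$ shows that $l_\theta^*$ is orthogonal to the nuisance scores. It is also orthogonal to the scores $(R-\pi)\varphi(S,Z)$ for $\pi$.

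Conversely, take any $a$ and any bounded $f$, and set $m_t=m+tf$. Multiply the conditional laws of $Y$ given $(S,Z)$ and of $S$ given $Z$ by

$$1+\frac{tf\,(Y-m)}{V}\qquad\text{and}\qquad 1+\frac{g(Z;\theta+ta)-\mathbf Tm_t}{\mathrm{Var}(m_t|Z)}\,(m_t-\mathbf Tm_t), \tag{3.3}$$

respectively. For small $t$ the new law satisfies (2.1) exactly, with $\theta+ta$ and $m_t$. Its score is

$$(a^\top\dot g-\mathbf Tf)(m-g)/\omega+Rf(Y-m)/V .$$

As $f$ tends in $L_2$ to $\tau\mathbf T^*(a^\top h)$, this score tends to $a^\top l_\theta^*$. This proves (3.1). The variance of the score is the bracket in (3.2), and $\tau\mathbf T^*(a^\top h)$ solves the first order condition for its minimum. ∎

### 3.2. A vanishing validation fraction

From now on a simple random sample of $n$ of the $N$ records is validated. By (3.2), the information $J$ in the whole sample is given by

$$a^\top Ja=\min_f\left[N\,E\frac{(a^\top\dot g-\mathbf Tf)^2}{\omega}+n\,E\frac{f(S)^2}{V}\right]. \tag{3.4}$$

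A change in $\theta$ must be produced by a change in $m$, which $n$ records can detect, or by a change in the law of $S$ given $Z$, which all $N$ can detect. Formula (3.4) finds the least detectable combination. Taking $f=0$, and noting that $|a|\le C(\|a^\top\dot g-\mathbf Tf\|+\|f\|)$ for every $f$, we get

$$cnI\preceq J\preceq CNI. \tag{3.5}$$

Let $\mathcal V_1$ be the set of $a$ for which $a^\top\dot g$ lies in the range of $\mathbf T$. Let $\mathcal V_2\supset\mathcal V_1$ be the set for which it lies in the closure of that range.

**Theorem 3.2.** *Fix a law satisfying (2.1) and (C1), and let $N/n\to\infty$. For $\xi\ne0$, let $\sigma^2=\xi^\top J^{-1}\xi$ be the variance bound for $\xi^\top\theta$.*

1. *If $\xi\not\perp\mathcal V_1$, then $\sigma^2\asymp 1/n$.*
2. *If $\xi\perp\mathcal V_2$, then $\sigma^2\asymp 1/N$.*
3. *Otherwise $n\sigma^2\to0$ and $N\sigma^2\to\infty$.*

*Moreover, for each $0<\gamma<1$ the model $g=\theta_0+\theta_1Z_1+\theta_2Z_2$ contains a law, with binary $Y$ and infinitely differentiable $m$ and density of $(S,Z)$, at which the bound for $\theta_2$ has order $n^{-\gamma}N^{-(1-\gamma)}$.*

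**Proof.** We use $\sigma^2=\sup_a(\xi^\top a)^2/a^\top Ja$. For $a\in\mathcal V_1$ we have $a^\top Ja=O(n)$, which with (3.5) gives assertion 1.

As $n/N\downarrow0$, the matrix $J/N$ decreases to the quadratic form $\inf_fE\{(a^\top\dot g-\mathbf Tf)^2/\omega\}$, whose null space is $\mathcal V_2$. So $N\sigma^2$ is bounded if $\xi\perp\mathcal V_2$, and diverges otherwise.

Now let $\xi\perp\mathcal V_1$, and take any $a_n$ with $a_n^\top Ja_n\le n$. Both $a_n$ and the minimizers $f_n$ in (3.4) are bounded, and $\|a_n^\top\dot g-\mathbf Tf_n\|\to0$. By weak compactness every limit point of $a_n$ lies in $\mathcal V_1$. Thus $\xi^\top a_n\to0$, and $n\sigma^2\to0$.

For the last claim, let $1,\varphi_1,\varphi_2,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. Let $e_j$ be the image of $\varphi_j$ under the reflection that exchanges the unit vectors $\varphi_1$ and $\sqrt3\sum_{j\ge1}2^{-j}\varphi_j$. The $e_j$ form an orthonormal basis of the mean zero functions, and $\int\varphi_1e_j=\sqrt3\,2^{-j}$. Their derivatives of each fixed order grow polynomially in $j$.

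Let $Z$ be uniform on the unit square. For small $\delta>0$, let $Y$ given $(S,Z)$ be Bernoulli with mean $m=1/2+\delta\varphi_1$, and let $S$ have conditional density

$$p(s|z)=1+\delta\varphi_1(z_1)\varphi_1(s)+\delta\sum_{j\ge1}2^{-j/\gamma}e_j(z_2)\varphi_{j+1}(s).$$

Then $E(Y|Z)=1/2+\delta^2\varphi_1(Z_1)$ is linear. Replacing $\omega$ and $V$ by 1 changes (3.4) by bounded factors. The resulting form is diagonal in the basis $1,\varphi_1(z_1),\varphi_1(z_2)$, and its last entry is

$$\sum_{j\ge1}\frac{3\cdot4^{-j}}{1/N+\delta^24^{-j/\gamma}/n}\asymp\sum_{j\ge1}\min\{N4^{-j},\,n4^{j(1/\gamma-1)}\}\asymp n^\gamma N^{1-\gamma}. \qquad ∎$$

### 3.3. Attainability of the bound

We now take $g(z;\theta)=\theta^\top x(z)$, with $S\in[0,1]$ and $Z\in[0,1]^k$, and let $n\to\infty$ with $N=N(n)\ge n$. Let $\mathcal P$ be the class of laws satisfying (2.1) and (C2)–(C4). In brief, densities and variances are bounded above and below, $p(s|z)$ has Hölder order $\alpha$, and $m$ has Hölder order $\beta>1/2$. No range condition is imposed on $\mathbf T$.

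Say that an estimator $\tilde\theta$ *attains the bound uniformly* if, for every $B<\infty$,

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \sup_{\xi\neq0}\ E_P\min\left[\frac{\{\xi^\top(\tilde\theta-\theta)\}^2}{\xi^\top J^{-1}\xi},\,B\right]\le1, \tag{3.6}$$

where $\theta$ and $J$ are those of $P$. Define

$$\Lambda=\left(\frac{N}{n^{1+2\alpha/k}}\right)^{k/(4\alpha+k)}.$$

**Theorem 3.3.** *Assume (C2)–(C4) and the growth restriction (C5). Uniformly over $\mathcal P$, the estimators $\hat\theta$ and $\hat J$ of Subsection 4.1 satisfy*

$$\hat J^{1/2}(\hat\theta-\theta)\rightsquigarrow \mathcal N(0,I),\qquad J\preceq O_P(1+\Lambda)\,\hat J .$$

*If $\Lambda\to0$, then (C5) holds automatically, $J\preceq\{1+o_P(1)\}\hat J$, and $\hat\theta$ attains the bound uniformly.*

**Theorem 3.4.** *Assume (C2)–(C4) with the constant $M$ there large enough, and suppose that $x$ contains an intercept and $d\ge2$. If $\liminf\Lambda>0$, then no estimator attains the bound uniformly. Moreover, there is $c>0$ such that, for all large $n$ and every estimator $\tilde\theta$,*

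$$\sup_{P\in\mathcal P}P\left\{(\tilde\theta-\theta)^\top J(\tilde\theta-\theta)\ge c\min(\Lambda,n)\right\}\ge\frac14. \tag{3.7}$$

For these classes, therefore, **the bound is uniformly attainable if and only if $N=o(n^{1+2\alpha/k})$.** Beyond the threshold and within (C5), the minimax order of the loss in (3.7) is $\min(\Lambda,n)$. The cap at $n$ has a simple cause: taking $f=m$ in (3.4) shows that the estimator $\tilde\theta=0$ has loss $O(n)$. The examples of Theorem 3.2 belong to $\mathcal P$ for every $\alpha$ and $\beta$, with a suitable $M$. Their rates are thus achieved whenever $N$ grows polynomially in $n$.

The threshold has the following explanation. The error in estimating $\mathbf Tf$ is multiplied by $N$ in (3.4). At the usual nonparametric rate it contributes $N^{k/(2\alpha+k)}\|f\|^2$. This is negligible beside the penalty $n\|f\|^2$ exactly when $N=o(n^{1+2\alpha/k})$. For larger $N$, the bound counts information carried by features of $\mathbf T$ that cannot be learned.

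## 4. Estimation and Its Limits

### 4.1. Estimation

The estimator regresses imputed outcomes on $x(Z)$ with a learned instrument. It uses sample splitting as in Angrist and Krueger (1995), and the small bias of series estimators as in Newey and Robins (2018).

Put

$$L=\lceil(N^2/n)^{1/(4\alpha+k)}\rceil^k,\qquad K=\lceil n/\log^4n\rceil,\qquad \epsilon=\min\{1/6,\max(\Lambda,1/\log n)\}.$$

Let $\mathcal H$ consist of the piecewise polynomials in $z$ on $L$ equal cubes, and $\mathcal F$ of the piecewise polynomials in $s$ on $K$ equal intervals. Both have degree at most $\lceil\max(\alpha,\beta)\rceil$. Let $\bar x$ be the Lebesgue projection of $x$ on $\mathcal H$.

*Step 1:* Set aside three training sets. Each has $\lfloor\epsilon n\rfloor$ validated and $\lfloor\epsilon(N-n)\rfloor$ other records, $N'$ in all. The remaining $N_0$ records, of which $n_0$ are validated, form the main sample.

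*Step 2:* Use the validated records of the first set, and a grid with $\lceil\log n\rceil$ intervals per axis. Let $\tilde m$ be the mean of $Y$ in each $s$-cell, $\hat V$ the variance of $Y$ in each $(s,z)$-cell, and $\hat\omega$ the variance of $\tilde m(S)$ in each $z$-cell. On each of the $L$ cubes, replace $\hat\omega$ by its value at the center.

*Step 3:* In the second set, let $\hat{\mathbf T}f$ be the least squares fit of $f(S)$ on $\mathcal H$. Define the instrument space

$$\mathcal G=\{(a^\top\bar x-\hat{\mathbf T}f)/\hat\omega:\ a\in\mathbb R^d,\ f\in\mathcal F\}\subset\mathcal H .$$

*Step 4:* Let $e(z)$ and $b(s)$ be bases of $\mathcal G$ and $\mathcal F$. Define

$$X=E(ex^\top),\quad \Gamma=E(eb^\top),\quad W=E(\omega ee^\top),\quad G=E(bb^\top/V),\quad \Omega=\frac W{N_0}+\frac{\Gamma G^{-1}\Gamma^\top}{n_0}.$$

Estimate these matrices by averages over the third set, using $\hat\omega$ and $\hat V$. Put $\hat J=\hat X^\top\hat\Omega^{-1}\hat X$ and $\hat h=\hat X^\top\hat\Omega^{-1}e$.

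*Step 5:* Let $\hat m$ be the least squares fit of $Y$ on $\mathcal F$, with weights $1/\hat V$, among the validated records of the main sample. Solve

$$\sum_{i\in\text{main sample}}\hat h(Z_i)\{\hat m(S_i)-x(Z_i)^\top\hat\theta\}=0 .$$

If a step is undefined, the estimators may be set arbitrarily. The proofs show that this has vanishing probability.

All limits below are taken along an arbitrary sequence of laws in $\mathcal P$, which gives uniformity. Expectations treat functions built from training sets as fixed. The estimator does not depend on the choice of bases, so we take them orthonormal under the true law. Direct calculation, using (C5) for the last two relations, gives

$$L\asymp\Lambda^2n,\quad NL^{-2\alpha/k}\asymp\Lambda n,\quad \frac{K\log^2n}{\epsilon}=o(n),\quad L\log n=o(N'),\quad N=o(K^{2\alpha+2\beta}). \tag{4.1}$$

Hoeffding's inequality and equicontinuity show that $\hat V$ and $\hat\omega$ are consistent in supremum norm. Since the densities are bounded above and below, the orthogonal projections on $\mathcal H$ and $\mathcal F$ are bounded in supremum norm, and

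$$\|h\|_\infty^2\le CL\|h\|^2\ \ (h\in\mathcal H),\qquad |b|^2\le CK,\qquad E(bb^\top|Z)\preceq CI,\qquad |\mathbf Tb|\le C. \tag{4.2}$$

The kernels of $\mathbf T$ and $\mathbf T^*$ show that $\mathbf Tf$ and $\mathbf T^*h$ have $C^\alpha$ norms at most $C\|f\|$ and $C\|h\|$. Their distances in supremum norm from the two spaces therefore satisfy

$$\mathrm{dist}(\mathbf Tf,\mathcal H)\le CL^{-\alpha/k}\|f\|,\qquad \mathrm{dist}(\mathbf T^*h,\mathcal F)\le CK^{-\alpha}\|h\|. \tag{4.3}$$

We use two inequalities from Tropp (2015, Theorems 6.1.1 and 5.1.1). Let $A_i$ be independent $d_1\times d_2$ matrices of norm at most $r$. If they are centered and $v=\max(\|\sum EA_iA_i^\top\|,\|\sum EA_i^\top A_i\|)$, then

$$E\Big\|\sum A_i\Big\|\le\{2v\log(d_1+d_2)\}^{1/2}+\frac r3\log(d_1+d_2). \tag{4.4}$$

If instead they are positive semidefinite, then

$$E\Big\|\sum A_i\Big\|\le2\Big\|\sum EA_i\Big\|+r\log d_1. \tag{4.5}$$

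By (4.1), (4.2) and (4.4), each empirical Gram matrix used below, with or without bounded weights, differs from its expectation by $o_P(1)$ in norm.

**Lemma 4.1.** *Let $\mathbb P$ be the empirical measure of the second or third training set. Let $\mathcal H_0\subset\mathcal H$ be a subspace determined by the earlier sets and by the covariates of this set. Then*

$$\sup_{h\in\mathcal H_0,\,f\in\mathcal F}\frac{[\mathbb P\{h(f-\mathbf Tf)\}]^2}{\|h\|^2\|f\|^2}=\begin{cases}O_P(K\log n/N')&\text{if }\dim\mathcal H_0\le CK,\\[2pt] O_P\{(L+K\log^2n)/N'\}&\text{if }\mathcal H_0=\mathcal H.\end{cases}$$

**Proof.** Condition on the earlier sets and the covariates, on the event that $\mathbb Ph^2\le2\|h\|^2$ for all $h\in\mathcal H$. For an orthonormal basis $\tilde e$ of $\mathcal H_0$, the supremum equals $\|\mathbb P\{\tilde e(b-\mathbf Tb)^\top\}\|^2$. In the first case, (4.2) allows us to apply (4.4) with $v\le CK/N'$ and $r\le C(KL)^{1/2}/N'$. The claim follows because $L\log n=o(N')$.

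In the second case we must avoid a logarithm on $L$. Choose each $\tilde e_j$ supported on one cube, and put $\zeta_j=\mathbb P\{\tilde e_j(b-\mathbf Tb)\}$. The supremum is $\|\sum_lA_l\|$, where $A_l$ is the sum of the boundedly many $\zeta_j\zeta_j^\top$ belonging to cube $l$. The $A_l$ are conditionally independent, and $EA_l\preceq CI/N'$.

We have $E|\zeta_j|^2\le CK/N'$, and changing $S_i$ changes $|\zeta_j|$ by at most $CK^{1/2}|\tilde e_j(Z_i)|/N'$. The bounded differences inequality and a union bound give $\max_l\|A_l\|\le r=CK\log n/N'$ with probability tending to one. Now apply (4.5) to the matrices $A_l\,1\{\|A_l\|\le r\}$. ∎

The next lemma is the main step. It shows that $\mathcal G$ retains the information up to a factor of order $1+\Lambda$, although its dimension is $o(n)$.

**Lemma 4.2.** *Let $J_{\mathcal G}=X^\top\Omega^{-1}X$. Then $J_{\mathcal G}\succeq cnI$ with probability tending to one, and $J\preceq O_P(1+\Lambda)J_{\mathcal G}$. If $\Lambda\to0$, then $J\preceq\{1+o_P(1)\}J_{\mathcal G}$.*

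**Proof.** For $a\in\mathbb R^d$ and $f\in\mathcal F$, put $\phi=a^\top x-\mathbf Tf$ and $\hat\phi=a^\top\bar x-\hat{\mathbf T}f$. Define nonnegative $y,\hat y,v,r$ by

$$y^2=NE\frac{\phi^2}\omega,\qquad \hat y^2=N\sup_{h\in\mathcal G}\frac{\{E(h\phi)\}^2}{E(\omega h^2)},\qquad v^2=nE\frac{f^2}V,\qquad r^2=n(|a|^2+\|f\|^2).$$

By (3.4), $a^\top Ja\le y^2+v^2$ for every $f$. Completing the square gives

$$a^\top J_{\mathcal G}a=\min_\eta\{N_0|W^{-1/2}(Xa-\Gamma\eta)|^2+n_0\eta^\top G\eta\}\ge(1-3\epsilon)\min_{f\in\mathcal F}(\hat y^2+v^2).$$

It suffices to compare $y^2+v^2$ with $\hat y^2+v^2$, uniformly in $(a,f)$.

The choice $h=a^\top\bar x/\hat\omega$ gives $\hat y\ge N^{1/2}(c|a|-C\|f\|)$. Hence

$$r^2\le C(\hat y^2+v^2), \tag{4.6}$$

which proves the first claim.

Let $\hat\Pi$ denote least squares fitting on $\mathcal H$ in the second set. Then

$$\hat\phi-\phi=a^\top(\bar x-x)+(\mathbf Tf-\hat\Pi\mathbf Tf)-\hat\Pi(f-\mathbf Tf).$$

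By (4.3) and the equivalence of empirical and true norms on $\mathcal H$, the first two terms have norm at most $CL^{-\alpha/k}(|a|+\|f\|)$. The second case of Lemma 4.1 bounds the third. Using (4.1), we obtain

$$N\|\hat\phi-\phi\|^2\le O_P\{\Lambda+\Lambda^2/\epsilon+o(1)\}\,r^2. \tag{4.7}$$

The inner product of the third term with $\phi/\hat\omega$ admits a better bound. For an orthonormal basis $\tilde e$ of $\mathcal H$,

$$E\{(\phi/\hat\omega)\,\hat\Pi(f-\mathbf Tf)\}=\mathbb P\{\tilde\phi\,(f-\mathbf Tf)\},\qquad \tilde\phi=\tilde e^\top\{\mathbb P(\tilde e\tilde e^\top)\}^{-1}E(\tilde e\phi/\hat\omega).$$

Here $\|\tilde\phi\|\le C\|\phi\|$. As $(a,f)$ varies, $\tilde\phi$ ranges over a space of dimension at most $CK$, determined by the first set and the covariates of the second. The first case of Lemma 4.1 therefore gives

$$N|E\{\phi(\hat\phi-\phi)/\hat\omega\}|\le O_P\{\Lambda^{1/2}+o(1)\}\,ry. \tag{4.8}$$

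Suppose $\Lambda\to0$. The number $\hat y/N^{1/2}$ is the norm of the projection of $\phi/\omega$ on $\mathcal G$ in $L_2(\omega\,dP)$, and $\hat\phi/\hat\omega\in\mathcal G$. So (4.7) yields $y\le\hat y+o_P(1)(y+r)$. With (4.6), this gives $y^2+v^2\le\{1+o_P(1)\}(\hat y^2+v^2)$. Also $\epsilon\to0$, and the last claim follows.

By passing to subsequences, it remains to treat $\Lambda$ bounded away from zero. Then $\epsilon$ is bounded away from zero, and the right sides of (4.7) and (4.8) are at most $D\Lambda^2r^2$ and $D\Lambda^{1/2}ry$, where $1\le D=O_P(1)$. If $y>4D\Lambda^{1/2}r$, the function $h=\hat\phi/\hat\omega$ satisfies

$$NE(h\phi)\ge y^2/2,\qquad NE(\omega h^2)\le C(y^2+D\Lambda^2r^2)\le C\Lambda y^2,$$

so $y^2\le C\Lambda\hat y^2$. Otherwise $y^2\le16D^2\Lambda r^2$, and (4.6) applies. In both cases $y^2+v^2\le O_P(\Lambda)(\hat y^2+v^2)$. ∎

**Lemma 4.3.** *We have $\|\hat X-X\|^2=o_P(n/N)$. As quadratic forms, $\hat\Omega=\{1+o_P(1)\}\Omega$ and $\hat J=\{1+o_P(1)\}J_{\mathcal G}$.*

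**Proof.** Let $\mathbb P$ refer to the third set, and write

$$\hat\Gamma-\Gamma=\mathbb P\{e(b-\mathbf Tb)^\top\}+(\mathbb P-E)\{e(\mathbf Tb)^\top\}.$$

Lemma 4.1 bounds the first term. The second term and $\hat X-X$ have expected squared Frobenius norms at most $CE|e|^2/N'\le CK/N'$. By (4.1), both $\|\hat\Gamma-\Gamma\|^2$ and $\|\hat X-X\|^2$ are $o_P(n/N)$.

The matrices $W$ and $G$ have eigenvalues bounded above and below and are estimated consistently. In particular $\Omega\succeq cI/N$. Thus $|(\hat\Gamma-\Gamma)^\top\eta|^2/n_0=o_P(1)\,\eta^\top\Omega\eta$ uniformly in $\eta$, which proves the claim about $\hat\Omega$. Similarly,

$$|\Omega^{-1/2}(\hat X-X)a|^2=o_P(n)|a|^2=o_P(1)\,a^\top J_{\mathcal G}a,$$

which proves the claim about $\hat J$. ∎

**Proof of Theorem 3.3.** The comparisons of $J$ with $\hat J$ follow from Lemmas 4.2 and 4.3. We prove normality conditionally on the training sets.

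Put $U=\hat J^{-1/2}\hat X^\top\hat\Omega^{-1}$ and $u=Ue=\hat J^{-1/2}\hat h$. Since $U\hat\Omega U^\top=I$, Lemma 4.3 gives

$$U\Omega U^\top=I+o_P(1),\qquad \|U\|^2=O_P(N),\qquad \|U\Gamma\|^2=O_P(n). \tag{4.9}$$

Let $\mathbb P_0$ and $\mathbb P_v$ be the empirical measures of the main sample and of its validated part. A variance calculation and Lemmas 4.2 and 4.3 give

$$\mathbb P_0(ux^\top)=UX+O_P(1)=\hat J^{1/2}+o_P(n^{1/2})=\{I+o_P(1)\}\hat J^{1/2}.$$

Let $\Delta$ be the residual of $m$ after orthogonal projection on $\mathcal F$, so that $\|\Delta\|_\infty\le CK^{-\beta}$. Put $q=Qb$, where $Q=\mathbb P_0(ub^\top)\{\mathbb P_v(bb^\top/\hat V)\}^{-1}$. By (4.2) and (4.9), $\mathbb P_0(ub^\top)=U\Gamma+O_P(K^{1/2})$. Hence $Q=U\Gamma G^{-1}+o_P(n^{1/2})$. Step 5 yields the exact identity

$$\mathbb P_0(ux^\top)(\hat\theta-\theta)=\mathbb P_0\{u(m-g)\}+\mathbb P_v\{q(Y-m)/\hat V\}+\mathbb P_v(q\Delta/\hat V)-\mathbb P_0(u\Delta).$$

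The third term is $O_P(n^{1/2}K^{-\beta})=o_P(1)$, since $\beta>1/2$. The fourth has conditional standard deviation $O_P(K^{-\beta})$. Its conditional mean is, up to sign, $E(\Delta\,\mathbf T^*u)$. Because $\Delta\perp\mathcal F$, (4.3) bounds this by $O_P(N^{1/2}K^{-\alpha-\beta})=o_P(1)$.

The first term is a sum of independent centered vectors, each bounded by $O_P\{(L/N)^{1/2}\}=o_P(1)$. Its covariance is $\Sigma_1=UWU^\top/N_0$. Given in addition all pairs $(S_i,Z_i)$, the second term is a sum of independent centered vectors, each bounded by $O_P\{(K/n)^{1/2}\}=o_P(1)$. Its conditional covariance is $\Sigma_2+o_P(1)$, where $\Sigma_2=U\Gamma G^{-1}\Gamma^\top U^\top/n_0$.

Apply Lindeberg's theorem to the conditional characteristic function of the second term, and then to the first. Since $\Sigma_1+\Sigma_2=I+o_P(1)$ by (4.9), the sum is asymptotically standard normal given the training sets. As $\hat J$ is a function of those sets, (3.6) follows when $\Lambda\to0$. ∎

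### 4.2. A least favorable family

The construction uses random signs as in nonparametric testing (Ingster and Suslina (2003)). It embeds in model (2.1) a problem with many weak instruments, where the quantity $\mu^4/\ell^k$ below is known to be decisive (Mikusheva and Sun (2022)).

Both assertions of Theorem 3.4 are invariant under linear reparametrization. So let $Z$ be uniform, and let $x=(1,x_1,\ldots,x_{d-1})$ be orthonormal. For a small fixed $\delta>0$, put

$$\phi_1=\sqrt2\cos2\pi s,\quad \phi_2=\sqrt2\sin2\pi s,\quad V_0=\tfrac14-\delta^2\phi_1^2,\quad \iota=\Big(\int V_0\phi_2^2\Big)^{-1},\quad \psi=\iota V_0\phi_2 .$$

Then $\int\psi\phi_2=1$ and $\int\psi^2/V_0=\iota$. By symmetry about $s=1/2$, $\int\psi=\int\psi\phi_1=0$.

Let $\ell=\lceil D(N^2/n)^{1/(4\alpha+k)}\rceil$ for a constant $D$ chosen below, and set $\rho=\ell^{-\alpha}$ and $\mu^2=N\rho^2$. Fix a smooth function $w_0$, supported inside the unit cube, with $\int w_0=0$ and $\int w_0^2=1$. Divide the cube into $\ell^k$ equal cubes. On each of them, let $w$ be a copy of $w_0$ with rescaled argument and an arbitrary sign. For a constant $t_0\geq1$ and $|t|\le t_0n^{-1/2}$, define

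$$p_t(s|z)=1+\delta x_1(z)\phi_2(s)+\rho w(z)\{\phi_2(s)-t\phi_1(s)/\delta\},\qquad m_t=\tfrac12+\delta\phi_1+t\psi. \tag{4.10}$$

Let $Y$ given $(S,Z)$ be Bernoulli with mean $m_t(S)$. Then $S$ is uniform, and the terms in $w$ cancel in

$$E(Y|Z)=\tfrac12+\delta t\,x_1(Z).$$

Thus (2.1) holds with $\theta_1=\delta t$. For large $n$ we have $p_t\ge1/2$, $1/4\le m_t\le3/4$ and $\omega\ge\delta^2/2$. The $C^\alpha$ norm of $\rho w$ is bounded. So all these laws lie in $\mathcal P$, for an $M$ that does not depend on $D$ or $t_0$.

**Lemma 4.4.** *Give the signs independent uniform distributions, and suppose $\mu^2\le\ell^k$. In the resulting mixture, the Fisher information for $t$ in the whole sample is at most $n\{\iota+o(1)\}+C\mu^4/\ell^k$, where $C$ does not depend on $D$ or $t_0$.*

**Proof.** The law of the outcomes given all pairs $(S_i,Z_i)$ does not involve the signs. It contributes $n\int\psi^2/\{m_t(1-m_t)\}=n\{\iota+o(1)\}$.

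Given the covariates, surrogates in different cubes are independent. Consider a cube with $\nu$ records, and take $\bar p=1+\delta x_1\phi_2$ as reference density. The likelihood ratio in this cube is

$$H=\frac12\prod_i(1+\zeta_i)+\frac12\prod_i(1-\zeta_i)=\sum_{|\mathcal I|\ \mathrm{even}}\ \prod_{i\in\mathcal I}\zeta_i,$$

where $\zeta_i$ is $\rho w(\phi_2-t\phi_1/\delta)/\bar p$ at record $i$, with the sign of the cube taken positive.

Under $\bar p$, the pairs $(\zeta_i,\partial_t\zeta_i)$ are independent, centered and bounded by $C\rho$. The terms of $\partial_tH$ for different sets $\mathcal I$ are therefore orthogonal, and

$$E_{\bar p}(\partial_tH)^2\le\sum_{j\ge2}\binom\nu jj^2(C\rho^2)^j\le C\rho^4\nu(\nu-1)\exp(C\rho^2\nu).$$

By the inequality of arithmetic and geometric means, $H\ge\prod_i(1-\zeta_i^2)^{1/2}\ge\exp(-C\rho^2\nu)$. So the information $E_{\bar p}\{(\partial_tH)^2/H\}$ obeys the same bound with a larger $C$. Since $\nu$ is binomial with mean $N/\ell^k$ and $N\rho^2\le\ell^k$, the expectation of this bound is at most $C\rho^4N^2/\ell^{2k}$. Summing over the cubes completes the proof. ∎

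**Proof of Theorem 3.4.** Suppose $\Lambda\ge2\lambda>0$, and put $\kappa=\lambda D^{-2\alpha}$. We have

$$\mu^2\sim D^{-2\alpha}\Lambda n,\qquad \mu^2/\ell^k\sim D^{-2\alpha-k}/\Lambda,\qquad \mu^4/\ell^k\sim D^{-4\alpha-k}n .$$

Fix $D$ large. Then, for large $n$, $\mu^2\ge\kappa n$ and the information in Lemma 4.4 is at most $n\{\iota+\kappa/2+o(1)\}$.

We next bound $J$ from below at each law (4.10). Let $f$ be the minimizer in (3.4), and put $f_j=\int f\phi_j$. Then

$$\mathbf Tf=\int f+\delta f_2x_1+\rho(f_2-tf_1/\delta)w .$$

The Gram matrix of $(x,w)$ tends to the identity uniformly in the signs, and $\omega\le1/4$. Hence, for large $n$,

$$a^\top Ja\ge N(a_1-\delta f_2)^2+\mu^2(f_2-tf_1/\delta)^2+nE(f^2/V). \tag{4.11}$$

By the Cauchy–Schwarz inequality, $E(f^2/V)\ge4f_1^2$ and $E(f^2/V)\ge\{\iota-o(1)\}f_2^2$. Let $\sigma_1^2=\max\{a_1^2:a^\top Ja=1\}$ be the variance bound for $\theta_1$.

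Suppose $a^\top Ja=1$. Then $f_1$ and $f_2$ are $O(n^{-1/2})$, so $tf_1=O(1/n)$. Also $a_1=\delta f_2+o(n^{-1/2})$, because $N/n\to\infty$. Replacing $\mu^2$ by $\kappa n$ in (4.11) gives, uniformly over the family,

$$n\sigma_1^2\le\delta^2/(\iota+\kappa)+o(1). \tag{4.12}$$

Given an estimator $\tilde\theta$, let $\tilde t$ be $\tilde\theta_1/\delta$ clipped to the interval $|t|\le t_0n^{-1/2}$. The squared cosine prior on this interval has Fisher information below $10n/t_0^2$. The van Trees inequality (Gill and Levit (1995)) says that the Bayes mean squared error is at least the reciprocal of the sum of the prior information and the mean sample information. Thus

$$nE(\tilde t-t)^2\ge\{\iota+\kappa/2+10/t_0^2+o(1)\}^{-1}.$$

Choose $t_0$ with $10/t_0^2<\kappa/4$, and take $B=4t_0^2(\iota+\kappa)$. By (4.12), the truncated loss for $\theta_1$ in (3.6) is at least $\{\iota+\kappa-o(1)\}\,n(\tilde t-t)^2$. The left side of (3.6) is therefore at least $(\iota+\kappa)/(\iota+3\kappa/4)>1$.

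To prove (3.7), write $a_1=(a_1-\delta f_2)+\delta(f_2-tf_1/\delta)+tf_1$. By (4.11) and $\mu^2\le N$,

$$\sigma_1^2\le\frac1N+\frac{\delta^2}{\mu^2}+\frac{t^2}{4n}\le\frac{C}{n\min(\Lambda,n)}.$$

The information in the mixture is $O(n)$. Integrating the derivative of its square root density shows that the mixtures at $t=0$ and at $t_1=c_1n^{-1/2}$ are within $1/2$ in total variation, for small $c_1>0$. So under one of the laws (4.10), $|\tilde\theta_1-\theta_1|\ge\delta t_1/2$ with probability at least $1/4$. Since $(\tilde\theta-\theta)^\top J(\tilde\theta-\theta)\ge(\tilde\theta_1-\theta_1)^2/\sigma_1^2$, this proves (3.7). ∎

## 5. Concluding Remarks

The matrix $J$ was computed at a fixed validation fraction. The following proposition shows that it keeps its usual asymptotic meaning throughout the range in which we attain it.

**Proposition 5.1.** *Assume (C2)–(C4) and $\Lambda=O(1)$. For any sequence of laws in $\mathcal P$ and each $\eta\in\mathbb R^d$, there are laws satisfying (2.1) with parameter $\theta+J^{-1/2}\eta$ whose log likelihood ratios are $\eta^\top Z_n-|\eta|^2/2+o_P(1)$. Here $Z_n$ does not depend on $\eta$, and $Z_n\rightsquigarrow\mathcal N(0,I)$.*

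**Proof.** Use (3.3) with $t=1$, $a=J^{-1/2}\eta$, and the minimizer $f$ of (3.4), which is linear in $\eta$. With $h=N(a^\top x-\mathbf Tf)/\omega$, the first order condition reads $f=\mathbf T^*h/\{nE(1/V|S)\}$. Since $a^\top Ja=|\eta|^2$, we have $\|h\|^2=O(N)$ and $\|\mathbf T^*h\|^2=O(n)$. By (4.2), (4.3) and $N=O(n^{1+2\alpha})$,

$$\|f\|_\infty\le C\{(Kn)^{1/2}+K^{-\alpha}N^{1/2}\}/n\to0 .$$

Also $a\to0$, so both factors in (3.3) tend to one uniformly. Up to a remainder of vanishing variance, the sum of their deviations from one is

$$\sum_i\left[\frac{(a^\top x-\mathbf Tf)(m-g)}\omega+\frac{Rf\,(Y-m)}V\right]_i .$$

This is linear in $\eta$, has variance $|\eta|^2$, and has uniformly small independent terms. Expanding the logarithm and applying Lindeberg's theorem completes the proof. ∎

By the convolution theorem (van der Vaart (1998), Chapter 8), an estimator that is regular along these alternatives cannot improve on $J^{-1}$. The alternatives lie in model (2.1), but they need not stay in the Hölder balls that define $\mathcal P$.

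The results have several limits. The attainability theorems are proved for models linear in $\theta$ and a scalar surrogate, and the estimator uses $\alpha$. The impossibility result concerns uniform attainment, not attainment at one fixed law. Outside (C5) the lower bound (3.7) still holds, but we have not shown that it is sharp in general. Finally, the gains depend on (2.1) being exact. A direct effect of $Z$ on $Y$ that is too small for the validated records to detect can exceed the standard errors obtained here, so in applications the criterion needs support from outside the data.

## Appendix. Regularity Conditions

Theorems 3.1 and 3.2 use only the first condition.

**(C1)** The outcome $Y$ is bounded, and $V$ and $\omega$ are bounded away from zero. The first two $\theta$-derivatives of $g$ are bounded, uniformly in $z$ and near the true $\theta$. The matrix $E(\dot g\dot g^\top)$ is nonsingular.

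The class $\mathcal P$ is defined by the next three conditions, for fixed $\alpha>0$, $\beta>1/2$ and $M<\infty$.

**(C2)** We have $S\in[0,1]$, $Z\in[0,1]^k$ and $g(z;\theta)=\theta^\top x(z)$. The components of $x$ are fixed, linearly independent functions in the Hölder space $C^\alpha$.

**(C3)** We have $|Y|\le M$. The density $p_Z$ of $Z$, the conditional density $p(s|z)$ of $S$, and the variances $V$ and $\omega$ take values in $[1/M,M]$.

**(C4)** The $C^\alpha$ norm of $p(s|z)$, as a function of $(s,z)$, is at most $M$. So are the $C^\beta$ norm of $m$ and the Lipschitz constants of $p_Z$ and $V$.

The last condition is used only in Theorem 3.3.

**(C5)** For large $n$, $N\le n^A$, where the constant $A$ satisfies $A<2(\alpha+\beta)$ and $A(k-4\alpha)<k$.

Both inequalities in (C5) hold at $A=1+2\alpha/k$, so the permitted range always extends past the threshold by a power of $n$. The second inequality is no restriction when $\alpha\ge k/4$.
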